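# Optimal Contraction of Domains by Preconditioned Interval Linear Systems with Column-Wise Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval solvers use a linear system to contract a domain that they already hold. When the midpoint matrix is the identity, the Hansen-Bliek method and its right-quantified extension give the hull of the solution set, but they ignore the domain and require a regular matrix.

We compute the optimal contraction for every system with identity midpoint in which the off-diagonal entries of each column share a quantifier. This includes united and right-quantified solution sets, and regularity is not needed. The exact coordinate projections of the solutions lying in a given box are obtained in $O(n^4)$ arithmetic operations, and unions of intervals are also handled in polynomial time. We then classify the remaining quantifier patterns. If $p$ columns have an existential entry off the diagonal, optimal contraction of a box by a regular system with identity midpoint takes $2^p$ times a polynomial, and it contains the partition problem on $\lfloor p/16\rfloor-1$ numbers. A single universally quantified matrix entry already makes it NP-hard.

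## 1. Introduction

The *united solution set* of an interval linear system $\mathbf{A}x=\mathbf{b}$ consists of the points $x$ such that

$$(\exists A\in\mathbf{A})(\exists b\in\mathbf{b})(Ax=b).$$

Computing its interval hull is NP-hard in general. It is therefore customary to precondition the system, so that the midpoint of $\mathbf{A}$ becomes the identity. Hansen [9] and Bliek [3] discovered that the hull of the preconditioned system has an explicit expression, provided that the spectral radius $\rho(\operatorname{rad}\mathbf{A})$ is less than 1. Their method was developed by Rohn [17], Ning and Kearfott [16], and Hladík [11].

More generally, each entry of $\mathbf{A}$ and $\mathbf{b}$ may carry its own quantifier, the universal ones coming first. This defines an *AE-solution set* $\Sigma$ [19]. Chabert and Goldsztejn [4] extended the Hansen-Bliek method to *right-quantified* solution sets, where universal quantifiers occur in $\mathbf{b}$ only. Among the next steps, they proposed to treat matrices whose universal quantifiers are arranged by columns.

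Their motivation was the filtering step of a branch-and-prune algorithm [8]. In this step, as in an interval Newton step, the unknowns are confined to a domain $X$ on which the linearization holds. The best possible outcome is then the hull $\square(\Sigma\cap X)$, or better still the projections of $\Sigma\cap X$ on the axes, gaps included. We call their computation *optimal contraction*.

The existing methods do not achieve it. Gauss-Seidel iterations, on intervals [10], [19] or on unions of intervals [15], use the domain but read one row at a time. Hansen-Bliek formulae read all the rows together but only provide $(\square\Sigma)\cap X$. Combining the two can be far from optimal, even for a united solution set.

EXAMPLE 1.1. Let $m\ge2$, $n=m+2$ and $X=[-1,1]^n$. The inequalities

$$|x_1-\tfrac12|\le\tfrac12,\qquad |x_i|\le|x_1|\quad(1<i<n),\qquad |x_n-m|\le\sum_{1<i<n}|x_i|$$

describe a united solution set with $\operatorname{mid}\mathbf{A}=I$. We have $(\square\Sigma)\cap X=[0,1]\times[-1,1]^m\times[0,1]$. Inside this box, every value of every variable extends to a solution of any single row, so no row-by-row method contracts it further. Yet the projection of $\Sigma\cap X$ on $x_1$ is $[1-1/m,1]$.

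In this paper we give a polynomial-time algorithm for optimal contraction when $\operatorname{mid}\mathbf{A}=I$ and the quantifiers are arranged by columns. To our knowledge, none was known even in the united case. The column-wise question of [4] is the special case of a very large domain.

We also show that the arrangement by columns is exactly what makes the problem easy, unless very few columns contain an existential quantifier. The closest earlier result is due to Lakeyev [14], who proved NP-hardness for quantifier patterns with sufficiently many existential entries. His systems have an arbitrary midpoint, and the tractable column-wise class does not appear in that setting.

Several of our tools are borrowed. Passing from $x$ to $|x|$ and moving along a line on which some rows stay tight are ideas from [9] and [4]. Pivoting towards an extreme element of a monotone system goes back to Chandrasekaran [5] and Tamir [20]. Besting, Hoefer and Huth [2] recently obtained polynomial algorithms of this kind for piecewise linear financial networks. Here the network obeys no conservation law, and we must follow its greatest element, jumps included, as a parameter varies. The hardness proofs use the dual-rail encoding of Goldschlager [7] and an iterated folding map, as in Telgarsky [21].

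## 2. Main Results

We first fix the notation. Inequalities and absolute values apply component-wise. The matrix $\mathbf{A}$ is $n\times n$ with $n\ge2$, and its entries may have radius zero. Complexity statements refer to rational data.

The *pattern* of the system is the matrix $q$ with $q_{ij}=1$ if $\mathbf{A}_{ij}$ is existentially quantified, and $q_{ij}=-1$ otherwise. Column $j$ is called

- *existential* if $q_{ij}=1$ for all $i\ne j$,
- *universal* if $q_{ij}=-1$ for all $i\ne j$,
- *mixed* in the remaining case.

The pattern is *column-wise* if it has no mixed column. This puts no restriction on the quantifiers of $\mathbf{b}$ or of the diagonal of $\mathbf{A}$.

A *domain* is a product $X=X_1\times\dots\times X_n$, where each $X_i$ is a nonempty finite union of disjoint compact intervals, listed in increasing order. We denote by $N$ the total number of these intervals, so that $N=n$ for a box. The projection on the $k$th coordinate is denoted by $\pi_k$.

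THEOREM 2.1. *Assume that $\operatorname{mid}\mathbf{A}=I$ and that the pattern is column-wise. For every domain $X$ and every $k$, the set $\pi_k(\Sigma\cap X)$ is a union of $O(N)$ compact intervals, possibly none. It can be computed with $O(n^2N)$ arithmetic operations and comparisons, on rational numbers of polynomial size. In particular, if $X$ is a box, $\square(\Sigma\cap X)$ is obtained in $O(n^4)$ operations.*

No bound on $\operatorname{rad}\mathbf{A}$ is assumed. Under the usual bound, the domain can be omitted.

COROLLARY 2.1. *If $\operatorname{mid}\mathbf{A}=I$, $\rho(\operatorname{rad}\mathbf{A})<1$ and the pattern is column-wise, then the hull and all coordinate projections of $\Sigma$ are obtained in $O(n^4)$ operations.*

The next theorem covers all other patterns. Recall that the NP-complete problem PARTITION asks whether given positive integers $w_1,\dots,w_m$ can be split into two groups with equal sums.

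THEOREM 2.2. *Let $q$ be a pattern with at least one mixed column, and let $p$ be the number of its columns that are existential or mixed.*

(i) *If a system has pattern $q$, $\operatorname{mid}\mathbf{A}=I$ and $\operatorname{rad}\mathbf{A}_{ii}\le1$ for all $i$, then for every box $X$ the hull $\square(\Sigma\cap X)$ is obtained from at most $n2^{p+2}$ linear programs of polynomial size.*

(ii) *If $p\ge16(m+1)$, then from $q$ and an instance of PARTITION with $m$ numbers one can build, in polynomial time, a box $X$ and a system with pattern $q$ such that $\Sigma\cap X\neq\emptyset$ iff the instance is solvable. This system has $\operatorname{mid}\mathbf{A}=I$, $\rho(\operatorname{rad}\mathbf{A})=0$ and an existentially quantified $\mathbf{b}$.*

COROLLARY 2.2. *Fix one pattern of each order $n$, computable in time polynomial in $n$. Let $p_n=0$ if it is column-wise, and let $p_n$ be the number $p$ above otherwise. Consider the computation of $\square(\Sigma\cap X)$ for boxes $X$ and systems with these patterns, with $\operatorname{mid}\mathbf{A}=I$ and $\rho(\operatorname{rad}\mathbf{A})<1$. This problem is*

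- *polynomial if $p_n=O(\log n)$;*
- *not polynomial if $p_n/\log n\to\infty$, under the Exponential Time Hypothesis (ETH);*
- *NP-hard if $p_n\ge n^c$ for some $c>0$ and all large $n$.*

Finally, three minimal changes to the united case of Theorem 2.1 each lead to a hard problem.

THEOREM 2.3. *The following problems are strongly NP-complete, even if $X$ is a box and $\mathbf{A}$ is triangular with diagonal entries $[1,1]$.*

(i) *Decide whether $\Sigma\cap X\ne\emptyset$, when $\operatorname{mid}\mathbf{A}=I$ and the whole system has one universal quantifier, placed on an entry of $\mathbf{A}$.*

(ii) *Decide whether $\Sigma\cap X\ne\emptyset$, when $\Sigma$ is a united solution set and $\operatorname{mid}\mathbf{A}$ differs from $I$ in one entry.*

(iii) *Decide whether $\Sigma\cap X$ has a point with $x_1+x_2\le2$, when $\Sigma$ is a united solution set and $\operatorname{mid}\mathbf{A}=I$.*

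The proof of Theorem 2.1 has three parts. Section 3 reduces the projection to the greatest element of a set depending on one parameter. Section 4 finds this element for one value of the parameter, and Section 5 finds it for all values at the same asymptotic cost. The hardness results and Theorem 2.2(i) are proved in Section 6.

## 3. Preliminary Results

Put $b:=\operatorname{mid}\mathbf{b}$ and $D_{ij}:=q_{ij}\operatorname{rad}\mathbf{A}_{ij}$. Put $\delta_i:=\operatorname{rad}\mathbf{b}_i$ if $\mathbf{b}_i$ is existentially quantified, and $\delta_i:=-\operatorname{rad}\mathbf{b}_i$ otherwise. We need one fact about AE-solution sets, due to Shary and Rohn (see [19], or [18, Theorem 4]).

PROPOSITION 3.1.
$$x\in\Sigma\iff|(\operatorname{mid}\mathbf{A})x-b|\le D|x|+\delta.$$

An *M-matrix* is a regular matrix with nonpositive off-diagonal entries and a nonnegative inverse. Its principal submatrices are M-matrices [1]. If $K$ is an M-matrix, $a,c\ge0$ are vectors and $\kappa:=\lambda-c^TK^{-1}a>0$, then

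$$\begin{pmatrix}K&-a\\-c^T&\lambda\end{pmatrix}^{-1}=\begin{pmatrix}K^{-1}&0\\0&0\end{pmatrix}+\frac1\kappa\begin{pmatrix}K^{-1}a\\1\end{pmatrix}\begin{pmatrix}c^TK^{-1}&1\end{pmatrix}.\tag{3.1}$$

So the bordered matrix is an M-matrix too. Formula (3.1) also updates the inverse in $O(n^2)$ operations when an index is added or removed.

Until the end of Section 5, we work under the assumptions of Theorem 2.1. Let $\sigma_j$ be the common value of the $q_{ij}$, $i\ne j$. Let $W\ge0$ be $\operatorname{rad}\mathbf{A}$ with its diagonal replaced by zeros, and define

$$g_i(\xi):=|\xi-b_i|-D_{ii}|\xi|-\delta_i .$$

Proposition 3.1 becomes

$$x\in\Sigma\iff(\forall i)\ \ g_i(x_i)\le(Wy)_i,\qquad\text{where } y_j=\sigma_j|x_j|.\tag{3.2}$$

The sign of $x_i$ matters only in row $i$. We therefore put, with $\min\emptyset=+\infty$,

$$h_i(\eta):=\min\{g_i(\xi)\mid \xi\in X_i,\ \sigma_i|\xi|=\eta\}.$$

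DEFINITION 3.1. The **knots** of index $i$ are the numbers $\sigma_i|\xi|$, where $\xi$ is $0$, $b_i$, or an endpoint of an interval of $X_i$. A **piece** is an open interval between two consecutive knots.

There are at most $2N+2n\le4N$ knots in all. Outside the range of its knots, $h_i=+\infty$.

LEMMA 3.1. *The function $h_i$ is lower semicontinuous. On each piece, it is either affine or identically $+\infty$.*

*Proof.* On the closed half-line $\sigma_i\eta\ge0$, it is the minimum of two branches, given by $\xi=\eta$ and $\xi=-\eta$. Each branch is continuous on a closed set and infinite elsewhere. This proves lower semicontinuity.

As $\eta$ runs through a piece, each of the two points $\xi$ stays inside $X_i$ or stays outside it, and meets neither $0$ nor $b_i$. Hence each branch is affine or infinite there. If both are finite, a branch with $\xi b_i\ge0$ gives the minimum on the whole piece. □

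From now on $k$ is fixed. Define

$$P(t):=\{y\in\mathbb{R}^n\mid y_k\le t\ \text{ and }\ h_i(y_i)\le(Wy)_i\text{ for all }i\ne k\}.$$

These sets increase with $t$. Section 4 shows that a nonempty $P(t)$ has a greatest element, which we denote by $Y(t)$. Raising $y_k$ to $t$ preserves membership, so $Y_k(t)=t$.

PROPOSITION 3.2. *Let $\xi\in X_k$ and $t=\sigma_k|\xi|$. Then*

$$\xi\in\pi_k(\Sigma\cap X)\iff P(t)\ne\emptyset\ \text{ and }\ g_k(\xi)\le(WY(t))_k.$$

*Proof.* Let $x\in\Sigma\cap X$ with $x_k=\xi$. The vector $y$ of (3.2) lies in $P(t)$, so $g_k(\xi)\le(Wy)_k\le(WY(t))_k$.

Conversely, put $x_k=\xi$, and for $i\ne k$ choose $x_i\in X_i$ attaining the minimum that defines $h_i(Y_i(t))$. Then (3.2) holds with $y=Y(t)$. □

## 4. Upper Bounds of $P(t)$

We maintain an upper bound of $P(t)$ and lower it until it belongs to $P(t)$. The set need not be convex or connected, so the main task is to show that no solution is lost on the way.

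### 4.1. The Candidate Points

DEFINITION 4.1. A **state** gives each index $i\ne k$ one of two kinds of position:

- $i$ **rests** on one of its knots, denoted by $c_i$;
- $i$ **slides** on one of its pieces $(\alpha_i,\beta_i)$, where $h_i(\eta)=\lambda_i\eta+\mu_i$ is finite.

We denote by $T$ the set of sliding indices, and require that $K:=\operatorname{diag}(\lambda_i)_{i\in T}-W_{T,T}$ be an M-matrix. The set $T$ may be empty.

The **candidate** $y(t)$ of a state is the unique vector $y$ with $y_k=t$, with $y_i=c_i$ for resting $i$, and with

$$\lambda_iy_i+\mu_i=(Wy)_i\qquad(i\in T).\tag{4.1}$$

Since $K^{-1}\ge0$, the equations (4.1) give $y_T$ as a nondecreasing affine function of the other coordinates. For $v\notin T$, define $d^v\ge0$ by

$$d^v_v=1,\qquad d^v_T=K^{-1}W_{T,v},\qquad d^v_i=0\ \text{ otherwise}.$$

Moving along $d^v$ preserves (4.1). In particular, $y(t')=y(t)-(t-t')d^k$.

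DEFINITION 4.2. A state is **valid** at $t$ if

(a) $\alpha_i\le y_i(t)<\beta_i$ for all $i\in T$;

(b) $z\le y(t)$ for all $z\in P(t)$.

A resting index $i$ is **violated** at $t$ if $h_i(c_i)>(Wy(t))_i$.

The *initial state*, in which every index rests on its largest knot, is valid at every $t$.

LEMMA 4.1. *If a state is valid at $t$ and no index is violated, then $y(t)$ is the greatest element of $P(t)$.*

*Proof.* By (b), it suffices to show that $y=y(t)$ lies in $P(t)$. The rows of the resting indices hold by assumption. For $i\in T$ we have $h_i(y_i)\le\lambda_iy_i+\mu_i$: this is an equality if $y_i>\alpha_i$, and follows from lower semicontinuity if $y_i=\alpha_i$. Now use (4.1). □

LEMMA 4.2 (Comparison). *Consider a state valid at $t$. Let $v\notin T$ and $s\ge0$, and assume that $y':=y(t)-sd^v$ satisfies $y'_i\ge\alpha_i$ for all $i\in T$. Then*

$$z\in P(t)\ \text{ and }\ z_v\le y'_v\quad\Longrightarrow\quad z\le y'.$$

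*Proof.* Let $U:=\{i\mid z_i>y'_i\}$. By (b) and the assumption on $z_v$, we have $U\subseteq T$. For $i\in U$,

$$\alpha_i\le y'_i<z_i\le y_i(t)<\beta_i,$$

so $\lambda_iz_i+\mu_i=h_i(z_i)\le(Wz)_i$. Subtracting (4.1), written for $y'$, gives

$$\lambda_i(z-y')_i\le\sum_jW_{ij}(z-y')_j\le\sum_{j\in U}W_{ij}(z-y')_j .$$

Thus $K_{U,U}(z-y')_U\le0$. As $K_{U,U}$ is an M-matrix, $(z-y')_U\le0$. Hence $U$ is empty. □

Taking $v=k$, we obtain:

COROLLARY 4.1. *A state valid at $t$ is valid at every $t'\le t$ such that $y_i(t')\ge\alpha_i$ for all $i\in T$.*

### 4.2. The Pivots

Consider a state valid at $t$, with candidate $y=y(t)$, and let $v$ be its smallest violated index. A *pivot* consists of the following operations.

If $c_v$ is the smallest knot of $v$, the pivot *fails*. Otherwise, let $(\alpha_v,\beta_v)$ be the piece with $\beta_v=c_v$. Put $d:=d^v$ and

$$s_1:=\min\{(y_i-\alpha_i)/d_i\mid i\in T\cup\{v\},\ d_i>0\}.\tag{4.2}$$

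If $h_v(\eta)=\lambda_v\eta+\mu_v$ on this piece, put

$$E:=\lambda_vc_v+\mu_v-(Wy)_v,\qquad\kappa:=\lambda_v-(Wd)_v .$$

By lower semicontinuity, $E\ge h_v(c_v)-(Wy)_v>0$. Let $s_0:=E/\kappa$ if $h_v$ is finite on the piece and $\kappa>0$, and let $s_0:=+\infty$ in all other cases. Then one position is changed:

- if $s_0<s_1$, the index $v$ starts sliding on $(\alpha_v,\beta_v)$;
- otherwise, the smallest index $i$ attaining the minimum in (4.2) is put to rest on $\alpha_i$.

PROPOSITION 4.1. *If the pivot fails, then $P(t)=\emptyset$. Otherwise it produces a state valid at $t$.*

*Proof.* Suppose that the pivot fails and that $z\in P(t)$. Since $z_v\le c_v$ and $h_v(z_v)$ is finite, $z_v=c_v$. Then $h_v(z_v)>(Wy)_v\ge(Wz)_v$, a contradiction.

Suppose now that it does not fail. Put $s^*:=\min\{s_0,s_1\}$ and $y^*:=y-s^*d$. We have

$$h_v(c_v-s)>\big(W(y-sd)\big)_v\qquad(0\le s<s^*).\tag{4.3}$$

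For $s=0$, this says that $v$ is violated. For $s>0$, the point $c_v-s$ lies in the piece, and the difference of the two sides is $+\infty$ or $E-\kappa s>0$.

Take $z\in P(t)$ and put $s:=c_v-z_v\ge0$. If $s<s^*$, Lemma 4.2 gives $z\le y-sd$, and (4.3) then gives $h_v(z_v)>(Wz)_v$, which is impossible. So $z_v\le y^*_v$, and Lemma 4.2 yields

$$z\le y^*\qquad\text{for all }z\in P(t).\tag{4.4}$$

Assume $s_0<s_1$. Since $W_{vv}=0$, we have $\kappa=\lambda_v-W_{v,T}K^{-1}W_{T,v}>0$, so the new matrix is an M-matrix by (3.1). By the choice of $s_0$, the new candidate is $y^*$. Condition (a) follows from $0<s_0<s_1$, and (b) is (4.4).

Assume $s_1\le s_0$. The new sliding set is $T':=T\setminus\{i\}$, and its matrix is a principal submatrix of $K$. Let $\hat y$ be the new candidate. We have $\hat y_i=\alpha_i=y^*_i$, and $\hat y$ agrees with $y$ on the other coordinates outside $T'$. Therefore

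$$y^*\le\hat y\le y$$

holds outside $T'$. All three vectors satisfy (4.1) for the indices of $T'$, so these inequalities extend to $T'$. They imply (a), and with (4.4) they imply (b). □

PROPOSITION 4.2. *Starting from the initial state, $O(N)$ pivots either prove that $P(t)=\emptyset$ or find its greatest element.*

*Proof.* Order the knots and pieces of each index along the real line. There are at most $8N$ such positions in all. A pivot that does not fail moves one index to a strictly lower position and leaves the others in place. So the process stops after $O(N)$ pivots, and Proposition 4.1 and Lemma 4.1 apply. □

## 5. The Projection on $x_k$

Proposition 3.2 requires $Y(t)$ for all $t$ between the smallest knot $t_{\min}$ and the largest knot $t_{\max}$ of index $k$. We obtain it by decreasing $t$ without ever resetting the state.

PROPOSITION 5.1. *The set of $t\in[t_{\min},t_{\max}]$ with $P(t)\ne\emptyset$ splits into $O(N)$ intervals on each of which $Y$ is affine. These intervals and affine maps can be computed in $O(n^2N)$ operations, on numbers of polynomial size.*

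*Proof.* First pivot at $t_{\max}$, starting from the initial state. If a pivot fails, all the sets in question are empty. Otherwise we have found $Y(t_{\max})$, and we put $t_0:=t_{\max}$.

As long as $t_0>t_{\min}$, we perform the following round. It starts from a state valid at $t_0$ with no violated index.

*Step 1.* Put to rest on $\alpha_i$ every sliding index with $y_i(t_0)=\alpha_i$. This does not change $y(t_0)$, so the state remains valid at $t_0$. The remaining sliding indices satisfy $y_i(t_0)>\alpha_i$. By Corollary 4.1, the state is valid at $t_0-\varepsilon$ for all small $\varepsilon>0$.

*Step 2.* Pivot at $t_0-\varepsilon$ until no index is violated. No numerical value of $\varepsilon$ is needed. In a given state, $d^v$ and $\kappa$ do not depend on $t$, and all the finite quantities compared by a pivot are affine in $t$. There are finitely many states, so the sequence of pivots is the same for all small $\varepsilon$. Each comparison is decided by the values at $t_0$ and, in case of a tie, by the slopes. If a pivot fails, then $P(t)=\emptyset$ for $t$ just below $t_0$, hence for all $t<t_0$, and we stop.

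*Step 3.* The state is now valid, with no violated index, for all $t$ just below $t_0$. Let $t_1$ be the least $t\ge t_{\min}$ such that

$$y_i(t)\ge\alpha_i\ \ (i\text{ sliding}),\qquad (Wy(t))_i\ge h_i(c_i)\ \ (i\text{ resting}).\tag{5.1}$$

The left sides are nondecreasing affine functions of $t$. So $t_1<t_0$, and (5.1) holds on $[t_1,t_0)$. By Corollary 4.1 and Lemma 4.1, $Y(t)=y(t)$ on this interval. The next round starts with $t_0:=t_1$.

If $t_1>t_{\min}$, one of the inequalities (5.1) is tight at $t_1$ and false below it. The next round must then change the state or stop. Every change of state, in Step 1 or in a pivot, moves an index to a lower position. Hence the whole computation contains $O(N)$ changes of state and $O(N)$ rounds. Each costs $O(n^2)$ operations if $K^{-1}$ is updated by (3.1).

Finally, $K^{-1}$, the vectors $d^v$, the coefficients of $y(t)$ and the number $t_1$ are determined by the data and the current state alone. By Cramer's rule they have polynomial size, and so do the quantities formed from them within one step. □

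*Proof of Theorem 2.1.* The knots and the functions $h_i$ are found in $O(N)$ operations by merging sorted lists. Apply Proposition 5.1. Cut $X_k$ at $0$, at $b_k$, and at the points $\pm t$, where $t$ is an endpoint of one of the intervals obtained.

This leaves $O(N)$ points and open intervals. On each of them, the condition of Proposition 3.2 is either false or a single affine inequality in $\xi$. Solving these inequalities gives $\pi_k(\Sigma\cap X)$ as a union of $O(N)$ intervals. This set is compact, so merging adjacent intervals gives compact ones. □

*Proof of Corollary 2.1.* Put $\Delta:=\operatorname{rad}\mathbf{A}$. Every $x\in\Sigma$ satisfies $|x|\le|b|+\Delta|x|+|\delta|$, and hence $|x|\le u:=(I-\Delta)^{-1}(|b|+|\delta|)$. Apply Theorem 2.1 with $X=[-u,u]$. □

## 6. The Other Quantifier Patterns

In this section $X$ is a box. In a mixed column $j$, a large value of $|x_j|$ helps some rows and hinders others, so the preceding argument no longer applies.

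### 6.1. The Upper Bound

We enumerate signs only for the columns that cause nonconvexity, as is done in [12].

*Proof of Theorem 2.2(i).* Fix $k$ and let $j\ne k$ be a universal column. If $0\notin X_j$, the sign of $x_j$ is known. If $0\in X_j$, we claim that we may prescribe for $x_j$ the sign of $b_j$, with $\operatorname{sign}(0):=1$.

Suppose that a point of $\Sigma\cap X$ has $x_j$ of the opposite sign. Then

$$|x_j-b_j|-D_{jj}|x_j|=|b_j|+(1-D_{jj})|x_j|\ge|b_j|.$$

So replacing $x_j$ by $0$ preserves row $j$. It preserves the other rows because $D_{ij}\le0$ for $i\ne j$, and it does not change $x_k$. This proves the claim.

At most $2^{p+1}$ closed orthants remain. In each of them Proposition 3.1 is a linear system, and two linear programs give the range of $x_k$. □

### 6.2. The Building Blocks

LEMMA 6.1. *Let $q$ be a pattern and $X$ a box. Let $W\ge0$ have zero diagonal, and let $\eta_i\in\{-1,1\}$ and $\gamma_i\in\mathbb{Q}$. The set of $x\in X$ such that*

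$$\eta_ix_i\le\gamma_i+\sum_{j\ne i}q_{ij}W_{ij}|x_j|\qquad(1\le i\le n)\tag{6.1}$$

*equals $\Sigma\cap X$ for $\mathbf{A}=[I-W,I+W]$, the pattern $q$, and an existentially quantified $\mathbf{b}$.*

*Proof.* Let $L$ bound all the $|\gamma_i|$, and all the $|x_i|$ on $X$. Put $b_i:=-\eta_iL$ and $\delta_i:=L+\gamma_i\ge0$. On $X$ we have $|x_i-b_i|=L+\eta_ix_i$, and Proposition 3.1 gives (6.1). □

We view (6.1) as a circuit. Row $i$ *reads* index $j$ if $W_{ij}>0$. It then receives a *signal*, which is $q_{ij}|x_j|$ plus a constant specified below. The *input* of a row is a constant plus a nonnegative combination of the signals it receives. A row can be made vacuous by taking $W_{i,:}=0$ and $\gamma_i$ large. We use four kinds of indices.

- A **source** $j$ has $X_j=[0,2]$ and a vacuous row. It sends the signal $q_{ij}(x_j-1)$ to row $i$.
- A **relay** $j$ of range $C$ has $X_j=[0,2C]$. The entries through which it is read must share one quantifier $\theta\in\{-1,1\}$. Its signal is $s=\theta(x_j-C)\in[-C,C]$, and its row is $s\le\text{input}$.
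- A **gate** $j$ has $X_j=[-2,1]$ and is read through existential entries only. Its signal is $s=|x_j|-1$, and its row is $-x_j\le1+\text{input}$.
- A **test** $j$ has $X_j=[0,0]$, and its row is $0\le\text{input}$.

All these rows have the form (6.1). Unused indices get the domain $[0,0]$ and a vacuous row. Our circuits will be acyclic, so $W$ is strictly triangular after renumbering, and $\rho(W)=0$.

Put $\varphi(a):=\min\{1,\max\{0,a\}\}$.

LEMMA 6.2. *The signal of a gate with input $a$ is at most $\varphi(a)$. If $a\ge-2$, the value $\varphi(a)$ is attainable.*

*Proof.* If $x_j\ge-1$, then $s\le0$. Otherwise $s=-x_j-1\le\min\{1,a\}$. For equality, take $x_j=1$ if $-2\le a\le0$, and $x_j=-1-\varphi(a)$ if $a>0$. □

### 6.3. Many Existential Columns

Consider $\nu$ inequalities in unknowns $v\in\{0,1\}^m$, each of the form

$$\sum_{l=1}^m\big(\omega_lv_l+\bar\omega_l(1-v_l)\big)\ge\tau,\qquad\omega_l,\bar\omega_l\ge0.\tag{6.2}$$

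PARTITION is such a system with $\nu=2$: each group must carry at least half of the total. So is 3-SAT, with one inequality per clause.

We build a circuit on $6m+\nu+2$ indices whose columns are existential. Two of them, $u$ and $\bar u$, are sources, with signals $z_1:=x_u-1$ and $\bar z_1:=x_{\bar u}-1$. For $l=1,\dots,m$, we take six gates with inputs

$$z_l,\qquad\bar z_l,\qquad1+z_l,\qquad1+\bar z_l,\qquad2z_l,\qquad2\bar z_l .$$

We call their signals $f_{l1},\dots,f_{l6}$, and use the abbreviations

$$z_{l+1}:=4(f_{l1}+f_{l2})-3,\qquad\bar z_{l+1}:=4(f_{l3}+f_{l4})-5 .$$

Each inequality (6.2) gives a test with input $\sum_l(\omega_lf_{l5}+\bar\omega_lf_{l6})-\tau$.

LEMMA 6.3. *If this circuit has a solution with $z_1+\bar z_1\le0$, then the system (6.2) is solvable. Conversely, if (6.2) is solvable, the circuit has a solution with $z_1+\bar z_1=0$.*

*Proof.* For every real $\zeta$,

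$$\varphi(\zeta)+\varphi(-\zeta)=\min\{|\zeta|,1\},\qquad\varphi(1+\zeta)+\varphi(1-\zeta)=2-\min\{|\zeta|,1\}.\tag{6.3}$$

Take a solution with $z_1+\bar z_1\le0$. Put $\zeta_1:=z_1$ and $\zeta_{l+1}:=4\min\{|\zeta_l|,1\}-3$. Since $\varphi$ is nondecreasing, Lemma 6.2 and (6.3) give by induction

$$z_l\le\zeta_l,\qquad\bar z_l\le-\zeta_l .$$

Let $v_l:=1$ if $\zeta_l>0$, and $v_l:=0$ otherwise. Then $f_{l5}\le\varphi(2\zeta_l)\le v_l$ and $f_{l6}\le\varphi(-2\zeta_l)\le1-v_l$. So the tests imply (6.2).

Conversely, let $v$ solve (6.2). Put $\zeta_{m+1}:=1$ and, going backwards,

$$\zeta_l:=(2v_l-1)(3+\zeta_{l+1})/4 .$$

Then $\frac12\le|\zeta_l|\le1$ and $\zeta_{l+1}=4|\zeta_l|-3$. Set $z_1=\zeta_1$ and $\bar z_1=-\zeta_1$, and give each gate in turn the signal $\varphi(\text{input})$. By (6.3) and induction, $z_l=\zeta_l$ and $\bar z_l=-\zeta_l$. All the gate inputs are thus at least $-2$, as Lemma 6.2 requires. Finally $f_{l5}=v_l$ and $f_{l6}=1-v_l$, so the tests hold. □

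*Proof of Theorem 2.3.* The three problems are in NP: guess an orthant and solve a linear program. For hardness, build the circuit from an instance of 3-SAT, with $u=1$, $\bar u=2$ and all quantifiers existential. With the indices numbered in order of construction, the matrix is triangular. The data are integers bounded by an absolute constant.

The condition $z_1+\bar z_1\le0$ reads $x_1+x_2\le2$, so Lemma 6.3 proves (iii). For (ii), replace the vacuous second row by the equation $x_1+x_2=2$. For (i), make the entry $(2,1)$ universal and replace the second row by $x_2\le2-|x_1|$, which has the form (6.1). □

For a mixed column $j$, we choose two rows $r^+(j)$ and $r^-(j)$, both different from $j$, in which this column has an existential and a universal entry respectively.

PROPOSITION 6.1. *The conclusion of Theorem 2.2(ii) holds if $q$ has a mixed column and at least $6m+7$ existential columns.*

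*Proof.* Let $j$ be mixed. Build the circuit of Lemma 6.3 for PARTITION on $6m+4$ existential columns other than $j$, $r^+(j)$ and $r^-(j)$.

Make $j$ a source and put $z:=x_j-1$. Make $r^+(j)$ and $r^-(j)$ relays of range 1, with inputs $z$ and $-z$. Turn $u$ and $\bar u$ into relays of range 1 whose inputs are the signals of $r^+(j)$ and $r^-(j)$ respectively. Each of $r^\pm(j)$ is read through one entry only, so the quantifier of that entry is immaterial.

The new rows force $z_1\le z$ and $\bar z_1\le-z$. They allow $z_1=-\bar z_1$ to take any value in $[-1,1]$. Lemma 6.3 concludes the proof. □

### 6.4. Many Mixed Columns

PROPOSITION 6.2. *The conclusion of Theorem 2.2(ii) holds if $q$ has at least $10m+10$ mixed columns.*

*Proof.* Form a graph on the mixed columns by joining $j$ to those of $r^+(j)$ and $r^-(j)$ that are mixed. Any $a$ vertices span at most $2a$ edges, so every nonempty subgraph has a vertex of degree at most 4. The graph is therefore 5-colorable by the greedy method. A largest color class provides a set

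$$S=\{i_1,\dots,i_m,\ j_1,\dots,j_m,\ k_1,k_2\}$$

of $2m+2$ mixed columns such that $r^\pm(j)\notin S$ for all $j\in S$.

Scale the numbers $w_l$ by a common factor so that they lie in $(0,1]$. Make $i_l$ a source, and let $z_l\in[-1,1]$ be the signal it sends to row $j_l$. Make $j_l$ a gate with input $z_l$, and call its signal $s_l$. The signal that $i_l$ sends to row $k_2$ is $\theta_lz_l$, for a sign $\theta_l$ fixed by the pattern. Make $k_2$ the test

$$0\le\sum_l\theta_lw_lz_l.\tag{6.4}$$

We also want to impose

$$m\le\sum_l\big(2s_l+(1+\theta_lw_l)(-z_l)\big).\tag{6.5}$$

To do so, add $2s_l$ to the input of row $r^+(j_l)$, which reads the gate through an existential entry. Add $(1+\theta_lw_l)(-z_l)$ to the input of whichever of the rows $r^\pm(i_l)$ receives the signal $-z_l$. Its coefficient is nonnegative.

The rows used in this way may coincide, but they lie outside $S$. Make them relays of range $4m$, read by $k_1$ only. Make $k_1$ a test whose input is the sum of their signals minus $m$. The relay inputs lie in $[-4m,4m]$, so these rows can be satisfied exactly when (6.5) holds. The circuit is acyclic.

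By Lemma 6.2, $2s_l\le z_l+|z_l|$, and equality is attainable. So the circuit is solvable iff some $z\in[-1,1]^m$ satisfies

$$0\le\sum_l\theta_lw_lz_l\le\sum_l|z_l|-m .$$

This holds iff every $z_l$ is $\pm1$ and $\sum_lw_l\theta_lz_l=0$. Such a $z$ exists iff the instance of PARTITION is solvable. □

### 6.5. The Classification

*Proof of Theorem 2.2(ii).* If neither Proposition 6.1 nor Proposition 6.2 applies, then $p\le(6m+6)+(10m+9)<16(m+1)$. □

*Proof of Corollary 2.2.* The condition $\rho(\operatorname{rad}\mathbf{A})<1$ implies $\operatorname{rad}\mathbf{A}_{ii}<1$. The first claim thus follows from Theorems 2.1 and 2.2(i).

Given an instance of PARTITION with $m$ numbers, find the least $n$ with $p_n\ge16(m+1)$ and apply Theorem 2.2(ii). If $p_n\ge n^c$ for large $n$, this $n$ is polynomial in $m$, which proves the third claim.

If $p_n/\log n\to\infty$, then $n=2^{o(m)}$. A polynomial algorithm would solve PARTITION in time $2^{o(m)}$ times a polynomial in the input size. The standard reduction from 3-SAT through SUBSET SUM [6] makes $m$ linear in the total number $\ell$ of variables and clauses. So 3-SAT would be solvable in time $2^{o(\ell)}$, which contradicts ETH by the sparsification lemma [13]. □

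## 7. Application

Let us run the algorithm on Example 1.1 with $k=1$. On $[0,1]$ we have $h_i(\eta)=\eta$ for $1<i<n$, and $h_n(\eta)=m-\eta$. Table 1 lists the successive states.

*Table 1.*

| value of $t$ | indices $1<i<n$ | index $n$ | outcome |
|---|---|---|---|
| $t=1$ | rest on 1 | moves from $m$ to 1 | $Y=(1,\dots,1)$ |
| $1-1/m\le t<1$ | slide on $(0,1)$ | rests on 1 | $Y=(t,\dots,t,1)$ |
| just below $1-1/m$ | slide on $(0,1)$ | moves to 0, then the pivot fails | $P(t)=\emptyset$ |

The inequality $g_1(\xi)\le(WY)_1=0$ means $0\le\xi\le1$. Proposition 3.2 gives the projection $[1-1/m,1]$, which is $m$ times narrower than the result of the Hansen-Bliek and Gauss-Seidel methods combined.

Next take the controllable solution set of [4, Example 1.1], which is described by

$$|x_1-0.25|\le0.5|x_2|-0.75,\qquad|x_2-5|\le0.5|x_1|-0.5,$$

and let $X=[-3,3]\times[0,4.8]$. For $k=1$, the set $P(t)$ is nonempty iff $t\ge1.4$, and then $Y_2(t)=4.8$. The first row becomes $|\xi-0.25|\le1.65$, so

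$$\pi_1(\Sigma\cap X)=\{-1.4\}\cup[1.4,\,1.9].$$

The method finds both the gap and the isolated value. A branch-and-prune algorithm can use such a gap as its next splitting point.

## 8. Discussion

For systems with identity midpoint and column-wise quantifiers, we have computed everything that the system and the domain together imply about each single variable. Every other pattern leads to a problem whose difficulty grows exponentially, under ETH, with the number of existential and mixed columns.

Our method is a pivoting algorithm, whereas [9] and [4] give formulae. This seems unavoidable. By Lemma 6.2, gates with inputs $s+s'$ and $s+s'-1$ compute the OR and the AND of Boolean signals, and a test can require the output to be 1. Deciding whether a united solution set with identity midpoint meets a box therefore contains the monotone circuit value problem, which is P-complete [7]. It has no efficient parallel solution unless NC = P.

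The results have limits. Optimality refers to the preconditioned system, and does not recover what preconditioning loses. The operation count is for exact arithmetic, and exceeds that of the Hansen-Bliek formula by a factor $n$. The hardness proofs use boxes that are not centered at the origin, and make no claim about centered boxes or about the hull without a domain.

It remains open whether all $n$ projections in a box can be found in $O(n^3)$ operations. A verified floating-point implementation, and its evaluation inside a nonlinear solver, are also left for future work.
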